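\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A nonmonotone pattern search method for arbitrary closed feasible sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a nonmonotone pattern search on a box in $\R^n$, Frau and Pilotta bound a stationarity measure by $\sqrt n(L+\gamma)$ times the step length along a subsequence. Here $L$ is a Lipschitz constant and $\gamma$ a bound for the gradient. We keep the form of their line search and change the way trial points are produced. The new method evaluates the objective only at feasible points, and it satisfies such an inequality on every closed set, with no dependence on $\gamma$ or on the geometry. The factor $\sqrt n$ disappears on convex sets. On general sets, no method with polynomially many evaluations can avoid it. Accuracy $\epsilon$ is reached with $O(n\epsilon^{-2}+n\log n)$ evaluations, and the first term is optimal already without constraints.
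\end{abstract}
\hrulefill

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\begin{array}{lc}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in\Omega,
\end{array}
\end{equation}
where $\Omega\subseteq\R^n$ is a known nonempty closed set. Throughout, $f$ is continuously differentiable and bounded below on $\Omega$, and $\nabla f$ is Lipschitz continuous with an unknown constant $L$ on the convex hull of $\Omega$. The only information about $f$ is its value at points of $\Omega$. The set need not be convex or connected, have interior points, or satisfy a constraint qualification. Thus (\ref{problem}) covers degenerate polyhedra and manifolds, as well as rank, sparsity and complementarity constraints. Finite differences are in general not available, since they leave $\Omega$.

The analysis of pattern search rests on an inequality between the step length $\Delta_k$ and a stationarity measure $\chi$; see Kolda, Lewis and Torczon \cite{KLT03}. Frau and Pilotta \cite{FP18} combined the coordinate directions with the nonmonotone line search of \cite{DMR08,GLL86}. The main theorem on their algorithm \texttt{nmps} states that, if $\Omega$ is a box and $\|\nabla f\|\le\gamma$ on $\Omega$, then
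\begin{equation}\label{old}
\chi(x_k)\le\sqrt n\,(L+\gamma)\Delta_k
\end{equation}
along a subsequence on which $\Delta_k\to0$. (Their proof drops a term $\sqrt n\Delta_k$ due to the required decrease. Our constants retain the corresponding term.)

Inequalities like (\ref{old}) give $\chi\le\epsilon$ after $O(n^2\epsilon^{-2})$ evaluations on a box, with constants that involve $\gamma$. This was shown by Gratton et al.\ \cite{GRVZ19} for direct search, and by Brilli et al.\ \cite{BCLL} for a line search method. The latter authors also prove $\chi(x_k)\to0$ and bound the total number of iterations with $\chi(x_k)\ge\epsilon$ by $O(n^2\epsilon^{-2})$. Ding, Tran and Vicente \cite{DTV26} obtain $O(Mn\epsilon^{-2})$ iterations, each of up to $2n$ evaluations, for unconstrained deterministic nonmonotone direct search with memory $M$. Without constraints, $O(n\epsilon^{-2})$ evaluations suffice with random polling \cite{GRVZ15} or finite differences \cite{G23}, and there is a matching lower bound \cite{PTJ26}.

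Feasible derivative-free methods have also been analysed on polyhedra \cite{GRVZ19,RR}, convex sets \cite{HR22,JLM25} and manifolds \cite{KRZ24}. For arbitrary closed sets, the results that we know use derivatives. Cartis, Gould and Toint \cite{CGT20} give complexity bounds, and Olikier and Waldspurger \cite{OW25} prove that the limit points of projected gradient descent are proximally stationary.

Here we obtain guarantees of both kinds from feasible function values alone. Write $c=9L+2\sigma$, where $\sigma>0$ is the coefficient of the required decrease.
\begin{enumerate}
\item On every closed set, an inequality of the form (\ref{old}) holds with constant $\sqrt n\,c$. On every closed convex set, (\ref{old}) itself holds with constant $c$. If the step length is restarted as in \texttt{nmps}, these bounds hold at all but finitely many iterations, and every limit point is proximally stationary (Theorem \ref{main}).
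\item If the step length is not restarted, accuracy $\epsilon$ costs $O(Mn\epsilon^{-2}+n\log n)$ evaluations on every closed set, from every feasible starting point (Theorem \ref{complexity}).
\item On general closed sets the order $\sqrt n$ of the constant is optimal (Theorem \ref{lower}).
\end{enumerate}

These results concern a new algorithm, and a change is needed even on boxes. Take $\Omega=[0,1]^n$, $f(x)=\gamma n^{-1/2}\sum_ix^{(i)}$ and $x_0=(h,\ldots,h)$, where $h=2^{-j}\le\min\{1/2,\gamma\}/\sqrt n$. If the first tolerance $\eta_0$ is at most $h^2$, then \texttt{nmps} backtracks from $1$ to $\Delta_0=h$, and $\chi(x_0)=\sqrt n\gamma\Delta_0$.

Unlike \texttt{nmps}, our method uses the values at polled points to choose its trial step. This idea is present in pattern search with simplex gradients \cite{CV07}, and the reuse of old values is typical of Powell's methods \cite{CSS26}. We store these values in an ellipsoid that contains the gradient, updated by the set-membership recursions of Schweppe \cite{S68} and Fogel and Huang \cite{FH82}. Counting steps through a determinant is familiar from the ellipsoid method. The new point is that, however the feasible displacements change from one iterate to the next, a move of length $\Delta$ costs only $O(\sqrt n)$ new evaluations at that scale, in an amortized sense.

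Section 2 defines the stationarity measure and Section 3 describes the algorithm. The main theorem is proved in Section 4. Section 5 contains the evaluation bound and the lower bound, and Section 6 concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_H=(v^THv)^{1/2}$ for a positive definite matrix $H$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. We put $F=f(x_0)-\inf_\Omega f$.

\section{Definitions and preliminary results}

We assume that the affine hull of $\Omega$ is $\R^n$, with $n\ge1$. Otherwise we restrict $f$ to that hull, which changes none of the products $\nabla f(x)^T(y-x)$ with $x,y\in\Omega$. The Lipschitz condition gives
\begin{equation}\label{taylor}
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac L2\|y-x\|^2\qquad\mbox{for all }x,y\in\Omega.
\end{equation}

\begin{definition}
For $x\in\Omega$ and $\Delta>0$, let
$$
D(x,\Delta)=\{w\mid x+w\in\Omega,\ \|w\|\le\Delta\},\qquad
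\chi(x,\Delta)=\frac1\Delta\max_{w\in D(x,\Delta)}-\nabla f(x)^Tw .
$$
\end{definition}

The set $D(x,\Delta)$ is compact and contains $0$. The measure in (\ref{old}) is $\chi(x)=\chi(x,1)$. The condition $\chi(x,\Delta)\le\epsilon$ is the first-order criterion used for closed sets in \cite{CGT20}. At an isolated point it holds for all small $\Delta$, so we always specify the radius.

\begin{definition}
A vector $v$ is a proximal normal to $\Omega$ at $x$ if there are $a,r>0$ such that $v^Tw\le a\|w\|^2$ for all $w\in D(x,r)$. The point $x$ is proximally stationary if $-\nabla f(x)$ is a proximal normal at $x$.
\end{definition}

At a proximally stationary point, $\nabla f(x)^Td\ge0$ for every $d$ in the Bouligand tangent cone. On a box this is the KKT condition. The following standard facts relate the two definitions.

\begin{proposition}\label{measure}
Let $x\in\Omega$ and $\epsilon>0$.
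\begin{enumerate}
\item[(a)] If $\Omega$ is convex and $\Delta\le1$, then $\chi(x)\le\chi(x,\Delta)$.
\item[(b)] If $\chi(x,\Delta)\le\epsilon$, there is $y\in\Omega$ with $\|y-x\|<\Delta$ such that $-\nabla f(y)$ is within $3\epsilon+L\Delta$ of a proximal normal at $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), convexity gives $\Delta w\in D(x,\Delta)$ whenever $w\in D(x,1)$.

For (b), let $\bar w$ minimize $h(w)=\nabla f(x)^Tw+2\epsilon\|w\|^2/\Delta$ on $D(x,\Delta)$, and let $y=x+\bar w$. From $h(\bar w)\le0$ we get $\|\bar w\|\le\Delta/\sqrt2$. Hence $h(\bar w+w)\ge h(\bar w)$ for all $w\in D(y,\Delta/4)$, that is, $-\nabla h(\bar w)^Tw\le2\epsilon\|w\|^2/\Delta$. So $-\nabla h(\bar w)$ is a proximal normal at $y$, and $\|\nabla h(\bar w)-\nabla f(y)\|\le2\sqrt2\,\epsilon+L\Delta$.
\end{proof}

\section{The nonmonotone ellipsoidal pattern search algorithm \texttt{nmeps}}

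The parameters are an integer $M\ge1$, a number $\sigma>0$, and positive numbers $\eta_k$ with finite sum $\eta$. We also set
$$
\kappa=\begin{cases}1&\mbox{if $\Omega$ is convex,}\\ \sqrt n&\mbox{otherwise.}\end{cases}
$$
The method carries a step length $\Delta$, a vector $g$ that estimates the gradient, and a positive definite matrix $H$ that describes the uncertainty of $g$. It starts from any $x_0\in\Omega$.

\begin{algorithm}[\texttt{nmeps}]
\end{algorithm}

\subsubsection*{Step 0: \textit{Initialization}}
Choose $w_1,\ldots,w_n\in\Omega-x_0$ to maximize $|\det Z|$, where $Z$ has columns $z_i=w_i/(1+\|w_i\|^2)$. Define $g$ by
$$
g^Tw_i=f(x_0+w_i)-f(x_0),\qquad i=1,\ldots,n.
$$
Set $H\leftarrow H_0=\frac n4(ZZ^T)^{-1}$, $\Delta\leftarrow1/\kappa$ and $k\leftarrow0$.

\subsubsection*{Step 1: \textit{Reference value}}
Let $f_{\max}(x_k)=\max\{f(x_{k-j})\mid0\le j\le\min\{k,M-1\}\}$.

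\subsubsection*{Step 2: \textit{Backtracking}}
\begin{itemize}
\item[2.1] (Poll.) Put $\delta=\kappa\Delta/\sqrt n$ and $\tau=n\delta^4/4$. While some $w\in D(x_k,\delta)$ has $w^THw>16\tau$, choose such a $w$, compute $t=f(x_k+w)-f(x_k)$, and replace $g$ and $H$ by
\begin{equation}\label{update}
g^+=g+\frac{t-g^Tw}{\tau+w^THw}\,Hw,\qquad
H^+=\Big(1+\frac1n\Big)\Big(H-\frac{Hww^TH}{\tau+w^THw}\Big).
\end{equation}
\item[2.2] (Trial.) Let $s$ minimize $g^Tw$ over $w\in D(x_k,\Delta)$. If
\begin{equation}\label{nmc}
f(x_k+s)\le f_{\max}(x_k)+\eta_k-\sigma\kappa\Delta^2,
\end{equation}
go to Step 3. Otherwise we say that $\Delta$ is \emph{rejected at} $x_k$. Set $\Delta\leftarrow\Delta/2$ and return to 2.1.
\end{itemize}

\subsubsection*{Step 3: \textit{Move}}
Set $\Delta_k=\Delta$, $x_{k+1}=x_k+s$ and
\begin{equation}\label{move}
H\leftarrow\Big(1+\frac1\kappa\Big)\big(H+\kappa\Delta_k^2I\big).
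\end{equation}
Under the \emph{restart rule} set $\Delta\leftarrow1/\kappa$, and under the \emph{keep rule} leave $\Delta$ unchanged. Increase $k$ by one and go to Step 1.

\bigskip

One of the two rules is used for the whole run. For a box and $\sigma=1$, the test (\ref{nmc}) and the restart rule are those of \texttt{nmps}.

The maximum in Step 0 is attained and positive. Indeed, the set $\{w/(1+\|w\|^2)\mid w\in\Omega-x_0\}$ spans $\R^n$. It is compact, because $\Omega$ is closed, the quotient tends to $0$ at infinity, and the set contains $0$.

The searches for $w_i$, $w$ and $s$ use no evaluations of $f$, but they can be computationally hard. As in \cite{CGT20}, we count only evaluations of the objective.

\section{Theoretical results and convergence analysis}

Four propositions precede the main theorem. The first says that an ellipsoid centred at $g$ always contains the gradient. Its size involves $L$, but the updates do not.

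\begin{proposition}\label{invariant}
At every stage of the algorithm $H$ is positive definite, and the current iterate $x$ satisfies
\begin{equation}\label{inv}
\|g-\nabla f(x)\|_{H^{-1}}\le L.
\end{equation}
Equivalently, $|(g-\nabla f(x))^Tv|\le L\|v\|_H$ for all $v\in\R^n$.
\end{proposition}

\begin{proof}
The two forms are equivalent because $\|\cdot\|_H$ and $\|\cdot\|_{H^{-1}}$ are dual norms. In Step 0, (\ref{taylor}) gives $|(g-\nabla f(x_0))^Tz_i|\le L/2$ for each $i$. Therefore
$$
\|g-\nabla f(x_0)\|_{H_0^{-1}}^2=\tfrac4n\|Z^T(g-\nabla f(x_0))\|^2\le L^2.
$$

Consider an update (\ref{update}) and write $H^+=(1+1/n)\widetilde H$. By the Sherman--Morrison formula, $\widetilde H^{-1}=H^{-1}+ww^T/\tau$, so $H^+$ is positive definite. The nonnegative quadratic
$$
\varphi(v)=\|v-g\|_{H^{-1}}^2+(t-v^Tw)^2/\tau
$$
has minimizer $g^+$ and Hessian $2\widetilde H^{-1}$. By (\ref{taylor}), $(t-\nabla f(x)^Tw)^2\le L^2\delta^4/4=L^2\tau/n$. Hence
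$$
\|\nabla f(x)-g^+\|^2_{\widetilde H^{-1}}=\varphi(\nabla f(x))-\varphi(g^+)\le L^2(1+1/n),
$$
which is (\ref{inv}) for $g^+$ and $H^+$.

Finally, in Step 3 we have $\|x_{k+1}-x_k\|\le\Delta_k$. By the Cauchy--Schwarz inequality,
$$
|(g-\nabla f(x_{k+1}))^Tv|\le L\big(\|v\|_H+\Delta_k\|v\|\big)
\le L\Big(1+\frac1\kappa\Big)^{1/2}\big(\|v\|_H^2+\kappa\Delta_k^2\|v\|^2\big)^{1/2},
$$
so (\ref{move}) preserves (\ref{inv}).
\end{proof}

To count poll points we use, for a positive definite matrix $G$, the potential
$$
\Psi_G(H)=\ln\det(G+H)-\ln\det G\ \ge0 .
$$
The matrix $G$ appears only in the analysis.

\begin{proposition}\label{potential}
An update (\ref{update}) with $w^TGw\le\tau$ decreases $\Psi_G$ by at least $1$. If $G\succeq\beta I$ with $\beta>0$, the update (\ref{move}) increases $\Psi_G$ by at most $n/\kappa+n\kappa\Delta_k^2/\beta$.
\end{proposition}

\begin{proof}
Let $S=G+H$. Substituting $H=S-G$ gives
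$$
HS^{-1}H=H-G+GS^{-1}G\succeq H-G.
$$
With $\widetilde H$ as in the previous proof, the determinant formula for a rank one update yields
$$
\frac{\det(G+\widetilde H)}{\det S}=1-\frac{w^THS^{-1}Hw}{\tau+w^THw}
\le\frac{\tau+w^TGw}{\tau+w^THw}\le\frac2{17}<e^{-2}.
$$
Moreover $G+H^+\preceq(1+1/n)(G+\widetilde H)$, so $\det(G+H^+)\le e\det(G+\widetilde H)$. This proves the first assertion.

If $H'$ is the result of (\ref{move}), then $I\preceq S/\beta$ gives
$$
G+H'\preceq(1+1/\kappa)(S+\kappa\Delta_k^2I)\preceq(1+1/\kappa)(1+\kappa\Delta_k^2/\beta)S.
$$
Take determinants and use $\ln(1+u)\le u$.
\end{proof}

Next we show that the trial step is almost as good as any feasible displacement within the same radius.

\begin{proposition}\label{trial}
Every iteration ends after finitely many evaluations. Every trial step $s$ satisfies
\begin{equation}\label{decrease}
f(x_k+s)-f(x_k)\le\min\Big\{\tfrac52\kappa L\Delta^2,\ -\Delta\chi(x_k,\Delta)+\tfrac92\kappa L\Delta^2\Big\}.
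\end{equation}
\end{proposition}

\begin{proof}
Each execution of Step 2.1 is finite, by Proposition \ref{potential} with $G=(\tau/\delta^2)I$. When it ends, $\|w\|_H\le2\sqrt n\,\delta^2$ for all $w\in D(x_k,\delta)$.

Let $\theta=\kappa/\sqrt n$ and $w\in D(x_k,\Delta)$. Either $\theta=1$, or $\Omega$ is convex and $\theta\le1$. In both cases $\theta w\in D(x_k,\delta)$, so $\|w\|_H\le2\sqrt n\,\theta\Delta^2=2\kappa\Delta^2$. Proposition \ref{invariant} now gives
\begin{equation}\label{accuracy}
|(g-\nabla f(x_k))^Tw|\le2\kappa L\Delta^2\qquad\mbox{for all }w\in D(x_k,\Delta).
\end{equation}
By (\ref{taylor}), (\ref{accuracy}) and $\kappa\ge1$,
$$
f(x_k+s)-f(x_k)\le g^Ts+\tfrac52\kappa L\Delta^2.
$$
Comparing $s$ with $0$ gives $g^Ts\le0$. Comparing it with a maximizer in the definition of $\chi(x_k,\Delta)$, and using (\ref{accuracy}), gives $g^Ts\le-\Delta\chi(x_k,\Delta)+2\kappa L\Delta^2$. This proves (\ref{decrease}).

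In particular (\ref{nmc}) holds as soon as $\kappa(\sigma+5L/2)\Delta^2\le\eta_k$, so the backtracking is finite.
\end{proof}

In \cite{FP18} the squared step lengths are shown to be summable along a subsequence. We need the whole series. Put
\begin{equation}\label{W}
W=\begin{cases}
M(F+\eta)+(M-1)\sigma&\mbox{under the keep rule,}\\[1mm]
M\big(1+\frac{5L}{2\sigma}\big)^{M-1}(F+\eta)&\mbox{under the restart rule.}
\end{cases}
\end{equation}

\begin{proposition}\label{sum}
$\displaystyle\sigma\kappa\sum_{k=0}^\infty\Delta_k^2\le W$.
\end{proposition}

\begin{proof}
Let $\rho_k=\sigma\kappa\Delta_k^2$, $q=5L/(2\sigma)$ and
$$
p_k=f(x_k)+\sum_{j\ge k}\eta_j,\qquad a_k=\max\{p_{k-j}\mid0\le j\le\min\{k,M-1\}\}.
$$
From (\ref{nmc}) and (\ref{decrease}) we obtain
\begin{equation}\label{two}
p_{k+1}\le a_k-\rho_k,\qquad p_{k+1}\le p_k+q\rho_k.
\end{equation}
Thus $\{a_k\}$ is nonincreasing. Since $a_0=f(x_0)+\eta$ and $a_k\ge\inf_\Omega f$,
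\begin{equation}\label{telescope}
\sum_{k=0}^\infty(a_k-a_{k+M})\le M(F+\eta).
\end{equation}
Fix $k$ and put $b_j=a_k-p_{k+j}$ for $j\ge1$. Then $a_k-a_{k+M}=\min_{1\le j\le M}b_j$. The first inequality in (\ref{two}) and the monotonicity of $\{a_k\}$ give $b_j\ge\rho_{k+j-1}$.

\textit{Case 1: the keep rule.} The sequence $\{\rho_k\}$ is nonincreasing, so $a_k-a_{k+M}\ge\rho_{k+M-1}$. Each of the first $M-1$ terms of this sequence is at most $\sigma/\kappa\le\sigma$. The result follows from (\ref{telescope}).

\textit{Case 2: the restart rule.} The second inequality in (\ref{two}) gives
$$
b_j\le b_{j+1}+q\rho_{k+j}\le(1+q)b_{j+1}.
$$
As $b_1\ge\rho_k$, it follows that $a_k-a_{k+M}\ge(1+q)^{1-M}\rho_k$, and we apply (\ref{telescope}) again.
\end{proof}

Let $U$ be the set of iterations at which at least one step length is rejected. We can now state the main result.

\begin{theorem}\label{main}
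Let $\Omega$ be closed, let $f$ be bounded below on $\Omega$, and let $\nabla f$ be Lipschitz continuous with constant $L$ on the convex hull of $\Omega$. Put $c=9L+2\sigma$. Then \texttt{nmeps} satisfies $\Delta_k\to0$ and $U$ is infinite. Under the restart rule, $U$ contains all but finitely many iterations. Moreover:
\begin{enumerate}
\item[(a)] If $\Delta$ is rejected at $x_k$, then $\chi(x_k,\Delta)\le\frac12\kappa c\,\Delta$. In particular,
$$
\chi(x_k,2\Delta_k)\le\sqrt n\,(9L+2\sigma)\Delta_k\qquad\mbox{for all }k\in U.
$$
\item[(b)] If $\Omega$ is convex, then
$$
\chi(x_k)\le(9L+2\sigma)\Delta_k\qquad\mbox{for all }k\in U.
$$
If also the restart rule is used, then $\chi(x_k)\to0$, and for $0<\epsilon\le c$ at most $c^2W/(\sigma\epsilon^2)$ iterations have $\chi(x_k)>\epsilon$.
\item[(c)] Under the restart rule, every limit point of $\{x_k\}$ is proximally stationary.
\end{enumerate}
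\end{theorem}

\begin{proof}
Proposition \ref{sum} gives $\Delta_k\to0$. The step length decreases only after a rejection, so $U$ is infinite. Under the restart rule, $k\notin U$ means $\Delta_k=1/\kappa$, which can happen only finitely often.

(a) Suppose that $\Delta$ is rejected. Since $f_{\max}(x_k)+\eta_k\ge f(x_k)$, the failure of (\ref{nmc}) and inequality (\ref{decrease}) give
$$
-\sigma\kappa\Delta^2<f(x_k+s)-f(x_k)\le-\Delta\chi(x_k,\Delta)+\tfrac92\kappa L\Delta^2 .
$$
This is the first claim. If $k\in U$, the last step length rejected at $x_k$ is $2\Delta_k$, so $\chi(x_k,2\Delta_k)\le\kappa c\Delta_k$.

(b) Here $\kappa=1$, and $2\Delta_k\le1$ for $k\in U$. The inequality follows from the proof of (a) and Proposition \ref{measure}(a). Under the restart rule, an iteration with $\chi(x_k)>\epsilon$ has $\Delta_k\ge\epsilon/c$: if $k\in U$ this is the inequality just proved, and otherwise $\Delta_k=1$. Proposition \ref{sum} gives the stated count, and hence $\chi(x_k)\to0$.

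(c) Let $x^*$ be the limit of a subsequence, and let $y\in\Omega$ satisfy $0<\|y-x^*\|<1/\kappa$. Choose $\Delta=2^{-j}/\kappa$, with an integer $j\ge0$, such that $\|y-x^*\|<\Delta\le2\|y-x^*\|$. For large $k$ in the subsequence we have $y-x_k\in D(x_k,\Delta)$. We also have $\Delta_k<\Delta$, so under the restart rule $\Delta$ is rejected at $x_k$. By (a),
$$
-\nabla f(x_k)^T(y-x_k)\le\tfrac12\kappa c\,\Delta^2 .
$$
Passing to the limit, $-\nabla f(x^*)^T(y-x^*)\le2\kappa c\,\|y-x^*\|^2$.
\end{proof}

The factor exponential in $M$ in (\ref{W}) can be avoided with the averaged reference value tested in \cite{FP18}, which goes back to \cite{ZH04}. Fix $r\in[0,1)$ and replace $f_{\max}(x_k)$ by $C_k$, where $C_0=f(x_0)$, $Q_0=1$ and
$$
Q_{k+1}=rQ_k+1,\qquad Q_{k+1}C_{k+1}=rQ_k(C_k+\eta_k)+f(x_{k+1}).
$$
Then $Q_k\le1/(1-r)$, and the acceptance test gives $f(x_{k+1})\le C_{k+1}\le C_k+\eta_k-(1-r)\sigma\kappa\Delta_k^2$. So Proposition \ref{sum} holds under both rules with $W=(F+\eta)/(1-r)$. The other proofs use only that the reference value is at least $f(x_k)$.

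\section{Complexity results}

We first count the evaluations of \texttt{nmeps}, and then show that the constant in Theorem \ref{main}(a) has the best possible order.

\subsection{The number of function evaluations}

\begin{theorem}\label{complexity}
Under the hypotheses of Theorem \ref{main}, let $0<\epsilon\le c$, $\Lambda=c/\epsilon$ and $N=W\Lambda^2/\sigma$. With the keep rule, after at most
$$
14\,nN+7\,n\ln(3n\Lambda)
$$
evaluations of $f$, all at points of $\Omega$, the algorithm rejects at an iterate $x_K$ a step length $\Delta_*$ such that
$$
\chi(x_K,\Delta_*)\le\epsilon,\qquad\frac{\epsilon}{\kappa c}\le\Delta_*\le\frac{2\epsilon}{\kappa c}.
$$
If $\Omega$ is convex, then $\chi(x_K)\le\epsilon$. The same holds for the restart rule, with at most $\kappa N\log_2\Lambda$ further evaluations.
\end{theorem}

\begin{proof}
Let $J=\lfloor\log_2\Lambda\rfloor$ and $\Delta_*=2^{-J}/\kappa$, so that $1\le\kappa\Lambda\Delta_*\le2$. Since $\Delta_k\to0$, this step length is rejected at some point. We stop the run at its first rejection, which takes place at an iterate $x_K$. Theorem \ref{main}(a) gives $\chi(x_K,\Delta_*)\le\epsilon$, and Proposition \ref{measure}(a) covers the convex case.

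All step lengths used so far are at least $\Delta_*$. By Proposition \ref{sum},
\begin{equation}\label{T}
K\le\sum_{k<K}\frac{\Delta_k}{\Delta_*}\le\sum_{k<K}\frac{\Delta_k^2}{\Delta_*^2}\le\frac{W}{\sigma\kappa\Delta_*^2}\le\kappa N.
\end{equation}
In particular $\sum_{k<K}\Delta_k\le N$, because $\kappa\Delta_*\le1$. So all iterates and poll points lie within distance $R=1+N$ of $x_0$. All poll radii are at least
$$
\delta_*=\kappa\Delta_*/\sqrt n\ \ge\ 1/(\sqrt n\Lambda).
$$

\textit{Choice of $G$.} Let $y\in\Omega$ and $z=(y-x_0)/(1+\|y-x_0\|^2)$. By Cramer's rule and the maximality of $|\det Z|$, every entry of $Z^{-1}z$ has absolute value at most $1$; this is Auerbach's classical argument. Hence $\|z\|_{H_0}^2=\frac n4\|Z^{-1}z\|^2\le n^2/4$, that is,
$$
\|y-x_0\|_{H_0}\le\tfrac n2\big(1+\|y-x_0\|^2\big).
$$
A poll displacement $w$ is the difference of two points of $\Omega$ within distance $R$ of $x_0$, so $\|w\|_{H_0}\le2nR^2$. Define
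$$
G=\beta I+\frac1AH_0,\qquad\beta=\frac{n\delta_*^2}8=\frac{\kappa^2\Delta_*^2}8,\qquad A=\frac{32nR^4}{\delta_*^4}.
$$
For a displacement $w$ polled with radius $\delta\ge\delta_*$ we then have
$$
w^TGw\le\frac{n\delta_*^2\delta^2}8+\frac{n\delta_*^4}8\le\frac{n\delta^4}4=\tau .
$$
By Proposition \ref{potential}, every poll evaluation decreases $\Psi_G$ by at least $1$.

\textit{Poll evaluations.} We have $H_0\preceq AG$ and $A\le32n^3\Lambda^4(1+N)^4$, so
$$
\Psi_G(H_0)\le n\ln(1+A)\le4n\ln(3n\Lambda)+4nN.
$$
By Proposition \ref{potential} and (\ref{T}), the moves increase $\Psi_G$ in total by at most
$$
\sum_{k<K}\frac n\kappa\Big(1+\frac{8\Delta_k^2}{\Delta_*^2}\Big)\le9nN.
$$
Since $\Psi_G\ge0$, there are at most $13nN+4n\ln(3n\Lambda)$ poll evaluations.

\textit{Other evaluations.} Step 0 uses $n+1$ evaluations. Under the keep rule there are $K$ accepted and $J+1$ rejected trials. The bound follows from $K\le nN$ and
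$$
n+2+\log_2\Lambda\le3n\ln(3n\Lambda).
$$
Under the restart rule there are at most $(K+1)(J+1)$ trials. This exceeds $K+J+1$ by $KJ\le\kappa N\log_2\Lambda$.
\end{proof}

For fixed $L$, $\sigma$, $F$ and $\eta$, the keep rule thus needs $O(Mn\epsilon^{-2}+n\log n)$ evaluations. With $M=1$, $\sigma=L$ and $\eta\le F$, the bound is
$$
O\Big(\frac{nLF}{\epsilon^2}+n\ln\frac{33\,nL}{\epsilon}\Big)
$$
with an absolute constant. Peng, Tang and Jia \cite{PTJ26} prove that, for $\Omega=\R^n$ and $1\le LF/\epsilon^2\le n/\log(en)$, every deterministic method needs at least $nLF/(500\epsilon^2)$ evaluations in the worst case to obtain $\|\nabla f(x)\|\le\epsilon$. In that case $\chi(x,\Delta)=\|\nabla f(x)\|$ for every $\Delta$. So the first term of our bound cannot be improved by more than a constant factor in that range.

\subsection{The factor $\sqrt n$ cannot be removed}

We hide one good point among many nearly orthogonal ones. This device is taken from lower bounds for misspecified linear bandits and reinforcement learning \cite{DKWY20,LSW20}. The vectors are those of DeVore \cite{D07}.

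\begin{theorem}\label{lower}
Let $L,\Delta>0$, $n\ge16$, and let $d$ be an integer with $1\le d\le\sqrt n/4$. There is a finite set $\Omega\subset\R^n$ containing $x_0=0$ with the following property. Consider any method, possibly randomized, that evaluates $f$ at no more than $\frac12(\sqrt n/2)^{d+1}-1$ points of $\Omega$ and returns a point $x\in\Omega$. Then there is a function $f$, with $L$-Lipschitz gradient on $\R^n$ and $F\le\sqrt nL\Delta^2$, for which
$$
\chi(x,\Delta)\ge\frac{\sqrt n}{512\,d}\,L\Delta
$$
with probability at least $1/2$.
\end{theorem}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $\sqrt n/2<p\le\sqrt n$. Index $p^2$ of the coordinates by $\mathbb F_p\times\mathbb F_p$. For each of the $p^{d+1}$ polynomials $P$ of degree at most $d$ over $\mathbb F_p$, let $v_P$ be $p^{-1/2}$ times the indicator vector of the graph of $P$. Two distinct polynomials agree at no more than $d$ points, so
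$$
\|v_P\|=1,\qquad0\le v_P^Tv_Q\le d/p\le1/2\quad(P\ne Q).
$$
Let $\Omega$ consist of $0$ and the points $y_P=\frac\Delta2v_P$. All distances between distinct points of $\Omega$ lie in $[\Delta/2,\Delta]$.

Let $\psi(x)=\big(\max\{0,1-16\|x\|^2/\Delta^2\}\big)^2$. This function is continuously differentiable and vanishes for $\|x\|\ge\Delta/4$. It satisfies $\psi(0)=1$ and $\nabla\psi(0)=0$, and its Hessian has norm at most $128/\Delta^2$ for $\|x\|<\Delta/4$. Put $\lambda=pL\Delta/(64d)$ and
$$
f_P(x)=\lambda\Big(-v_P^Tx+\sum_{Q\ne P}(v_P^Ty_Q)\,\psi(x-y_Q)\Big).
$$
The supports of the terms in the sum have disjoint interiors, and $0\le v_P^Ty_Q\le d\Delta/(2p)$. Hence $\nabla f_P$ is Lipschitz continuous with constant
$$
\lambda\cdot\frac{d\Delta}{2p}\cdot\frac{128}{\Delta^2}=L.
$$
The function $f_P$ vanishes on $\Omega\setminus\{y_P\}$ and $f_P(y_P)=-\lambda\Delta/2$, which gives the bound on $F$. Also $\nabla f_P=-\lambda v_P$ on $\Omega$. Therefore every $x\in\Omega\setminus\{y_P\}$ satisfies
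$$
\chi(x,\Delta)\ge\frac\lambda\Delta v_P^T(y_P-x)\ge\frac\lambda4\ge\frac{\sqrt n}{512\,d}L\Delta .
$$

Fix the random choices of the method and answer all its queries with $0$. The queries and the output form a set of at most $p^{d+1}/2$ points. If $y_P$ is not in this set, the run on $f_P$ is the same, and its output is not $y_P$. This is the case for at least half of the polynomials. Averaging over the random choices, there is a $P$ for which the output differs from $y_P$ with probability at least $1/2$.
\end{proof}

Take $d=2m$ for a fixed positive integer $m$. For large $n$, no method with $n^m$ evaluations can guarantee $\chi(x,\Delta)<\sqrt nL\Delta/(1024m)$ at a prescribed radius. For comparison, run \texttt{nmeps} on these problems with $M=1$ and $\sigma=\eta=L$, and let $\Delta$ be its initial step length. Theorem \ref{complexity} with $\Lambda=1$ shows that $\Delta$ is rejected after polynomially many evaluations. Theorem \ref{main}(a) then gives $\chi(x_K,\Delta)\le\frac{11}2\sqrt nL\Delta$.

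\section{Conclusions}

The relation between step length and stationarity in \cite{FP18} extends from boxes to all closed sets, once the coordinate pattern is replaced by one that follows the uncertainty in the gradient. No bound on the gradient is needed. The constant is independent of the dimension on convex sets, and has the optimal order $\sqrt n$ in general. Up to an additive term of order $n\log(n/\epsilon)$, the worst-case number of evaluations is no larger in order than for unconstrained problems.

Our results concern evaluations of the objective only, and we report no numerical experiments. It remains to solve the subproblems of Steps 0 and 2 efficiently on particular sets, such as those defined by sparsity or rank constraints.

\begin{thebibliography}{99}\small

\bibitem{BCLL} A. Brilli, A. Cristofari, G. Liuzzi and S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. \emph{J. Optim. Theory Appl.}, 209, 2026. arXiv:2402.10801.

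\bibitem{CGT20} C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem{CSS26} A. Chaudhry, K. Scheinberg and S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.

\bibitem{CV07} A. L. Cust\'odio and L. N. Vicente. Using sampling and simplex derivatives in pattern search methods. \emph{SIAM J. Optim.}, 18, 2007.

\bibitem{D07} R. A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.

\bibitem{DTV26} A. Ding, T. H. Tran and L. N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.

\bibitem{DMR08} M. A. Diniz-Ehrhardt, J. M. Mart\'{\i}nez and M. Raydan. A derivative-free nonmonotone line-search technique for unconstrained optimization. \emph{J. Comput. Appl. Math.}, 219, 2008.

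\bibitem{DKWY20} S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem{FH82} E. Fogel and Y. F. Huang. On the value of information in system identification: bounded noise case. \emph{Automatica}, 18, 1982.

\bibitem{FP18} J. A. Frau and E. A. Pilotta. A pattern search bound constrained optimization method with a nonmonotone line search strategy. arXiv:1806.08418, 2018.

\bibitem{G23} G. N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. \emph{Comput. Optim. Appl.}, 85, 2023.

\bibitem{GRVZ15} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Direct search based on probabilistic descent. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem{GRVZ19} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. \emph{Comput. Optim. Appl.}, 72, 2019.

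\bibitem{GLL86} L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23, 1986.

\bibitem{HR22} M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem{JLM25} X. Jia, M. Lapucci and P. Mansueto. Projection-based curve pattern search for black-box optimization over smooth convex sets. arXiv:2503.20616, 2025.

\bibitem{KLT03} T. G. Kolda, R. M. Lewis and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Rev.}, 45, 2003.

\bibitem{KRZ24} V. Kungurtsev, F. Rinaldi and D. Zeffiro. Retraction-based direct search methods for derivative free Riemannian optimization. \emph{J. Optim. Theory Appl.}, 2024.

\bibitem{LSW20} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

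\bibitem{OW25} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. \emph{SIAM J. Optim.}, 35, 2025.

\bibitem{PTJ26} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

\bibitem{RR} L. Roberts and C. W. Royer. Work on polling sets for constrained direct search, as described in \emph{From Frank-Wolfe to Projected-Vertex Descent}, arXiv:2612.20602, Section J.6, 2026.

\bibitem{S68} F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automat. Control}, 13, 1968.

\bibitem{ZH04} H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.}, 14, 2004.

\end{thebibliography}
\end{document}
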